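# Randomized minimax designs for nonparametric regression — a nonoptimality property of the uniform distribution near the critical Sobolev index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-sequential designs for estimating the $v$th derivative of a regression function from data with Gaussian errors of bounded variance. The loss is the $p$th power of the $L^p$-distance and the parameter set is the ball $\|g^{(k)}\|_r\le1$, where $k\ge2$, $v<k$, $p\ge2$ and $r_*=p(2v+1)/(2k+1)\ge1$. We show that there is an $r_0>r_*$ such that, for $1\le r<r_0$, every deterministic design is asymptotically beaten by a design which favours one half of the interval, selected by a coin. For $r=r_*$, and in the limit $r\downarrow r_*$, the largest possible improvement is found exactly. The minimax risk over all randomized designs is asymptotically $\{b/(1+b)\}^b$ times that of the uniform design, where $b=p(k-v)/(2k+1)$. Thus the uniform design needs $1+1/b$ times as many observations, and this factor can be arbitrarily large.

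Keywords and phrases: Nonparametric regression, minimax designs, randomized designs, uniform design, exact asymptotic risk

AMS Subject Classifications: Primary 62K05; Secondary 62G08, 62C20

## 1 Introduction

Suppose that an experimenter may choose the points $t_1,\dots,t_n\in[0,1]$ in the model

$$Y_i=g(t_i)+\sigma(t_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are independent standard normal and $g\in C^k[0,1]$. The aim is to estimate $g^{(v)}$ for some $0\le v<k$. It is customary to generate the points from a positive density $f$ by

$$\int_0^{t_i}f(t)\,dt=\frac{i-1}{n-1} \tag{1.2}$$

[see Sacks and Ylvisaker (1970)]. The integrated mean squared error of a kernel estimator with locally optimal bandwidth is then asymptotically proportional to

$$\Psi_{g,\sigma}(f)=\int_0^1\Big\{\frac{\sigma^2(t)}{f(t)}\Big\}^{2(k-v)/(2k+1)}|g^{(k)}(t)|^{2(2v+1)/(2k+1)}\,dt. \tag{1.3}$$

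Müller (1984) minimized (1.3) for known $g$ and $\sigma$. Sequential designs were studied by Cheng, Hall and Titterington (1998), Efromovich (2008) and Bull (2013), among others. For experiments which have to be planned in advance, Biedermann and Dette (2001) minimized the maximum of (1.3) over $L^2$- and $L^\infty$-balls and obtained the uniform density. Their argument extends to the class $\{\sigma\le1,\ \|g^{(k)}\|_r\le1\}$ whenever the maximum is finite, that is, for $r\ge2(2v+1)/(2k+1)$. Since (1.3) is convex in $f$, this criterion also shows no benefit from drawing $f$ at random.

Here we ask how far the uniform design can be improved, still without sequential sampling, if all estimators are admitted and the maximum is taken before the limit $n\to\infty$. It turns out that near the end point of the above range of $r$ a large improvement is possible, and that it requires randomization. We construct the designs and prove a matching lower bound for all randomized designs. For example, let $k=2$, $v=1$, $r=6/5$, with squared error loss. Then a deterministic design asymptotically needs $3.5$ times as many observations as the best randomized design. The results hold for $L^p$-loss if $k\ge2$, $p\ge2$ and $p(2v+1)\ge2k+1$. For squared error this means $v\ge k/2$.

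The reason can be described informally. The least favourable functions consist of a few narrow bumps. A bump is found if the design density at its location exceeds a level $x$ determined by its size. Otherwise it is missed, at a cost proportional to $x^{-b}$. One should therefore minimize $\sup_x x^{-b}P(f(t)\le x)$ subject to $Ef(t)=1$, and the solution is not a point mass.

The closest earlier result known to us is due to Kiefer (1958), who showed that symmetrical designs in linear models lose their optimality for testing once randomized designs are admitted. Minimax arguments for randomizing standard designs, as a protection against model violations, were given by Li (1983). In our setting the model is correct, and the best designs are strongly unbalanced. For $b=1$ the informal problem above leads to the uniform randomization of a budget which is familiar from Bell and Cover (1980).

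The change of rates at the critical index is classical [see Nemirovskii (1985) or Lepski, Mammen and Spokoiny (1997)]. As a benchmark we need the exact risk of deterministic designs. Its derivation uses ideas from thresholding of sparse normal means [Donoho and Johnstone (1994)], and the link between exact constants and extremal problems known for sup-norm loss [Donoho (1994), Tsybakov (1998)]. The bandwidth rule is a variant of Lepski's method. Our contribution is the gain from randomization and its exact size.

Section 2 introduces the designs and an estimator and bounds its risk. Section 3 contains the main result and the lower bounds.

## 2 An asymptotic risk bound for an estimator with local bandwidth

Throughout, $k\ge2$, $0\le v<k$, $2\le p<\infty$, $1\le r<\infty$ and

$$r_*=\frac{p(2v+1)}{2k+1}\ge1 .$$

We consider the classes

$$\mathcal F(r)=\big\{(g,\sigma)\in C^k[0,1]\times C[0,1]\ \big|\ \|g^{(k)}\|_r\le1,\ 0\le\sigma\le1\big\}$$

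and use the notation

$$\alpha=\min(r,r_*),\quad s=k+\frac12-\frac1\alpha,\quad \kappa=p\Big(v+\frac12\Big)-1,\quad q=\frac\kappa s,\quad b=\frac{p-q}2. \tag{2.1}$$

Then $s\ge3/2$ and $\alpha\le q<p$. For $r\ge r_*$ we have $q=\alpha=r_*$ and $b=p(k-v)/(2k+1)$. Let $\Gamma$ be the smallest constant such that

$$\|u^{(v)}\|_p^p\le\Gamma\,\|u\|_2^{2b}\,\|u^{(k)}\|_\alpha^q \tag{2.2}$$

for all compactly supported $u\in C^k(\mathbb R)$. It is finite by the Gagliardo–Nirenberg inequality [see Nirenberg (1959); the interpolation exponent is $q/p\in[v/k,1)$]. Both sides of (2.2) scale in the same way under dilations.

**The designs.** For an integer $m\ge1$ put

$$x_l=c_m\Big(\frac lm\Big)^{1/b}\quad(l=1,\dots,m),\qquad c_m=\Big\{\frac1m\sum_{l=1}^m\Big(\frac lm\Big)^{1/b}\Big\}^{-1}.$$

Divide $[0,1]$ into $m$ intervals of equal length, and assign the values $x_1,\dots,x_m$ to them by a uniformly distributed cyclic shift. The design $\xi_m$ is obtained from this random step density by (1.2). Thus $\xi_1$ is the uniform design, and $\xi_2$ requires one toss of a coin. We have $c_1=1$, $c_m>1$ for $m\ge2$, and $c_m\to c_\infty:=1+1/b$.

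Fix one of the $m$ intervals, say $\Delta$. The value $x$ of the density on $\Delta$ satisfies

$$P(x\le y)\le(y/c_m)^b,\qquad y>0. \tag{2.3}$$

**The estimator.** It is defined on each $\Delta$ separately and depends on constants $0<\delta\le1/7$ and $\lambda\ge2$, and on integers $d>k$ and $L\ge1$.

The *cells* of level $j\ge0$ are the half-open dyadic subintervals of $\Delta$ of length $\ell_j=2^{-j}/m$, and $I_j(t)$ is the one containing $t$. The union of a cell $I$ and its neighbours of the same level in $\Delta$ is denoted by $I^*$. We write $\bar y_A$ for the mean of $y$ over the design points in a cell $A$, and $\mathcal P$ for the polynomials of degree less than $k$.

Let $\hat g_j(t)=P^{(v)}(t)$, where $P\in\mathcal P$ minimizes $\sum(\bar Y_A-\bar P_A)^2$ and the sum runs over the $2^k$ cells $A\subset I_j(t)$ of level $j+k$. For a cell $I$ of level $j$ define

$$[y]_I=\Big(\sum|A|\,\bar y_A^2\Big)^{1/2},\qquad T(I)=\min_{P\in\mathcal P}\,[Y-P]_I,$$

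where now the sum runs over the cells $A\subset I^*$ of level $j+d$. Put

$$\Lambda(\ell)=\lambda+\log^+(n^{-q/2}\ell^{-\kappa-1}),\qquad\tau(\ell)=\{2\Lambda(\ell)/n\}^{1/2}.$$

Let $j_n$ be the smallest $j$ with $\ell_j\le n^{-1/(2s)}/7$. A cell $I$ of level $j\le j_n$ is *marked* if it shares an end point with $\Delta$ or if

$$T(I)>(1+3\delta)\,\tau(\ell_j)/\sqrt x .$$

Let $J(t)$ be the largest $j\le j_n$ for which $I_j(t)$ is marked. We estimate $g^{(v)}(t)$ by

$$\hat g(t)=\frac1L\sum_{j=J(t)+1}^{J(t)+L}\hat g_j(t). \tag{2.4}$$

**Proposition 2.1** *Let $m\ge1$ and $\gamma>0$. There are constants $\delta,d,L,\lambda,C_\gamma,n_0$, depending only on $k,v,p,\alpha,m,\gamma$, with the following property. For $n\ge n_0$ and $(g,\sigma)\in\mathcal F(\alpha)$ there is a nonrandom function $X$ with $0\le X\le n^{1/(2s)}$ and $\int_0^1X\le C_\gamma$ such that, under the design $\xi_m$,*

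$$E\|\hat g-g^{(v)}\|_p^p\le(1+\gamma)\,\Gamma\Big(\frac2{c_mn}\Big)^b\int_0^1(\lambda+\log^+X)^b\,|g^{(k)}|^\alpha\,dt+C_\gamma n^{-b}.$$

**Proof:** We work on one interval $\Delta$. Constants $C$, and those implied by $\asymp$, depend only on $k,v,p,\alpha,m$. Any further dependence is shown by subscripts. We choose first $\delta$ small, then an auxiliary integer $M\ge3$, then $d$ and $L$, then $\lambda$, and finally $n_0$, each sufficiently large. Put

$$\mu(U)=\int_{U\cap\Delta}(1+|g^{(k)}|^\alpha)\,dt,\qquad\text{so that }\mu(\Delta)\le2.$$

**(1) Elementary bounds.** Let $U\subset\Delta$ be an interval and $i<k$. The $i$th derivative of the remainder in a Taylor expansion of $g$ of degree $k-1$ on $U$ is at most $|U|^{s-i-1/2}\mu(U)^{1/\alpha}$ in absolute value. By the equivalence of norms on $\mathcal P$, every $y\in g+\mathcal P$ therefore satisfies

$$\sup_U|y^{(i)}|\le C|U|^{-i-1/2}\big\{\|y\|_{L^2(U)}+|U|^s\mu(U)^{1/\alpha}\big\}. \tag{2.5}$$

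Each cell $A$ used by the estimator contains $(n-1)x|A|+O(1)$ equidistant design points. This number tends to infinity uniformly, because $2s>1$. A polynomial in $\mathcal P$ with integral zero over each of $2^k$ disjoint intervals vanishes. Hence, for large $n$, $\hat g_j(t)$ is a well defined linear function of $2^k$ cell means, its coefficients are bounded by $C\ell_j^{-v}$, and it is exact on $\mathcal P$. Consequently

$$|\hat g_i(t)-P^{(v)}(t)|\le C\ell_j^{-v-1/2}\,[Y-P]_{I_j(t)}\qquad(i=j,\,j+1;\ P\in\mathcal P). \tag{2.6}$$

We apply this with the minimizing polynomial on each unmarked cell and sum a geometric series. Since $\tau$ is nonincreasing, this gives

$$|\hat g_j(t)-\hat g_{j'}(t)|\le C\tau(\ell_{j'})\,\ell_{j'}^{-v-1/2}\qquad\text{if }J(t)<j\le j'\le j_n. \tag{2.7}$$

The bound for the Taylor remainder also yields

$$|\hat g_j(t)-g^{(v)}(t)|\le Ca_j(t)+|\eta_j(t)|,\qquad a_j(t)=\ell_j^{s-v-1/2}\mu(I_j(t))^{1/\alpha}. \tag{2.8}$$

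Here, given the design, $\eta_j(t)$ is centred normal with standard deviation at most $Cn^{-1/2}\ell_j^{-v-1/2}$.

Finally, let $\zeta(I)=[Y-g]_I$. For large $n$, given the design,

$$nx\,\zeta(I)^2/(1+\delta)\ \text{ is stochastically at most }\ \chi^2_{3\cdot2^d}. \tag{2.9}$$

**(2) An ideal local bandwidth.** For $t$ in the closure of $\Delta$ let $\rho=\rho(t)$ be the unique solution of

$$\rho^s\,\mu\big((t-\rho,t+\rho)\big)^{1/\alpha}=\tau(\rho), \tag{2.10}$$

and put $B_t=(t-\rho(t),t+\rho(t))$. Comparison of nested intervals shows that $|\rho(t)-\rho(t')|\le|t-t'|$. For large $n$ we have $n^{-1/(2s)}\le\rho\le1/m$. Define

$$X=n^{-q/2}\rho^{-\kappa-1},\qquad S=\tau(\rho)\rho^{-v-1/2},\qquad\omega(U)=\int_US^p\,dt,\qquad Q=\int_\Delta\tau(\rho)^{2b}\,d\mu .$$

Then $X\le n^{1/(2s)}$. We claim that

$$\int_\Delta X\,dt\le C,\qquad\omega(\Delta)\le CQ. \tag{2.11}$$

Select points $z_1,z_2,\dots$ successively, where $z_i$ minimizes $\rho$ among all $t$ for which $B_t$ is disjoint from the intervals $B_{z_1},\dots,B_{z_{i-1}}$. The selection terminates. Write $\rho_i=\rho(z_i)$. If $B_{z_i}$ is the first selected interval which meets $B_t$, then $\rho(t)\ge\max(\rho_i,|t-z_i|/2)$. For nonincreasing $\phi\ge0$ it follows that

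$$\int_\Delta\phi(\rho)\rho^{-\kappa-1}dt\le C\sum_i\phi(\rho_i)\rho_i^{-\kappa}\le C\sum_i\phi(\rho_i)\,\tau(\rho_i)^{-q}\mu(B_{z_i}),$$

where we used (2.10) and $q\ge\alpha$. The choice $\phi=n^{-q/2}$ gives the first claim. The choice $\phi=\tau^p$ gives the second, because $\tau(\rho_i)\le C\tau(2\rho_i)\le C\tau(\rho(t))$ for $t\in B_{z_i}\cap\Delta$.

**(3) A partition of $\Delta$.** Divide $\Delta$ into half-open intervals $Z$, called *atoms*, with $1/4\le\int_Zdt/\rho\le1/2$. Since $|(\log\rho)'|\le1/\rho$, the function $\rho$ varies by at most a factor $e^{1/2}$ on an atom, and

$$|Z|<\rho(t)\le7|Z|\qquad(t\in Z).$$

Now cut $\Delta$ after every $M$th atom. For at least one of the $M$ possible starting positions, the atoms adjacent to the cuts have total $\omega$-measure at most $2\omega(\Delta)/M$. We use this position and call the resulting intervals $W$ *blocks*. All blocks except the first and the last are called *inner*. An inner block consists of $M$ atoms, and $\partial W$ denotes the union of its two end atoms. Note that the partition depends neither on the data nor on $x$.

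On a block we have $C_M^{-1}\le|W|/\rho(t)\le C_M$. Define $j_W$ by $|W|\le\ell_{j_W}<2|W|$, so that $0\le j_W\le j_n$, and put $\tau_W=\tau(\ell_{j_W})$. Because $|\Lambda(\ell)-\Lambda(\ell')|\le(\kappa+1)|\log(\ell/\ell')|$, for large $\lambda$ the ratio $\tau(\rho(t))/\tau_W$ lies between $(1+\delta)^{-1}$ and $1+\delta$ on $W$. Hence, for atoms $Z\subset W$,

$$|Z|^s\mu(Z)^{1/\alpha}\le2\tau_W,\qquad\omega(Z)\asymp\tau_W^p|Z|^{-\kappa},\qquad|W|^s\mu(W)^{1/\alpha}\le C_M\tau_W. \tag{2.12}$$

Let $P_W$ be the $L^2(W)$-projection of $g$ onto $\mathcal P$, and put $y_W=g-P_W$ and $e_W=\|y_W\|_{L^2(W)}$. Taylor's formula gives $e_W\le C_M\tau_W$, so (2.5) implies

$$\int_W|y_W^{(v)}|^p\le C_M\,\omega(W). \tag{2.13}$$

For an inner block with $e_W\le2\tau_W/\sqrt{x_1}$ there is the sharper bound

$$\int_W|y_W^{(v)}|^p\le(1+\delta)\,\Gamma e_W^{2b}\mu(W)+C_\delta\,\omega(\partial W). \tag{2.14}$$

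Indeed, on an end atom $Z$, (2.5) and (2.12) give $|y_W^{(i)}|\le C\tau_W|Z|^{-i-1/2}$ for $i<k$. So $\partial W$ contributes at most $C\omega(\partial W)$ to the integral.

For the remaining part, take a smooth function $0\le\chi\le1$, supported in the interior of $W$, which equals $1$ on $W\setminus\partial W$ and satisfies $|\chi^{(i)}|\le C|Z|^{-i}$ on each end atom for $i\le k$. Then $\|\chi y_W\|_2\le e_W$, and Leibniz's rule gives

$$\|(\chi y_W)^{(k)}\|_\alpha\le\|g^{(k)}\|_{L^\alpha(W)}+C\sum_{Z\subset\partial W}\tau_W|Z|^{-s}.$$

Since $\|g^{(k)}\|_\alpha\le1$ and $q\ge\alpha$, the $q$th power of the right-hand side is at most

$$(1+\delta)\mu(W)+C_\delta\sum_{Z\subset\partial W}\tau_W^q|Z|^{-\kappa}.$$

Applying (2.2) to $\chi y_W$ proves (2.14).

**(4) The leading term.** Call a block $W$ *missed* if $J(t)<j_W$ for some $t\in W$. The first and the last block each lie in a marked cell of level $j_W$, so only inner blocks can be missed. Let $\zeta_W$ be the maximum of $\zeta(I)$ over the at most two cells $I$ of level $j_W$ which meet $W$. Each of these cells satisfies $W\subset I^*$.

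For such a cell and $y\in g+\mathcal P$, let $\tilde y$ equal $\bar y_A$ on each cell $A\subset W$ of level $j_W+d$, and zero elsewhere. Then $\|\tilde y\|_2\le[y]_I$. By (2.12) and (2.5) with $i=0,1$,

$$\|y-\tilde y\|_{L^2(W)}\le C2^{-d/2}\big\{\|y\|_{L^2(W)}+C_M\tau_W\big\}.$$

For large $d$ we conclude that $\|y\|_{L^2(W)}\le(1+\delta)[y]_I+\delta\tau_W/\sqrt x$.

Now let $t\in W$ with $J(t)<j_W$. The cell $I=I_{j_W}(t)$ is unmarked. If $P$ attains the minimum in $T(I)$, then

$$e_W\le\|g-P\|_{L^2(W)}\le(1+\delta)\big\{(1+3\delta)\tau_W/\sqrt x+\zeta_W\big\}+\delta\tau_W/\sqrt x. \tag{2.15}$$

Moreover, $\|P-P_W\|_{L^2(W)}\le\|g-P\|_{L^2(W)}$. We compare $\hat g_j$ successively with $\hat g_{j_W}$, $P^{(v)}$ and $P_W^{(v)}$, using (2.7), (2.6) and (2.15). This gives

$$|\hat g_j(t)-g^{(v)}(t)|\le|y_W^{(v)}(t)|+C(\tau_W+\zeta_W)|W|^{-v-1/2}\qquad\text{if }J(t)<j\le j_W. \tag{2.16}$$

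By (2.15), a missed block satisfies at least one of the inequalities

$$\zeta_W>\delta\tau_W/\sqrt x,\qquad\sqrt x\,e_W\le(1+7\delta)\tau_W.$$

By (2.9), the probability of the first tends to zero uniformly as $\lambda\to\infty$, and on this event we use (2.13). If the second has positive probability, then (2.14) applies. This is where the randomization enters, since (2.3) gives

$$e_W^{2b}\,P\big(\sqrt x\,e_W\le(1+7\delta)\tau_W\big)\le(1+7\delta)^{2b}c_m^{-b}\tau_W^{2b}.$$

Summing over the blocks and using (2.11), we obtain

$$E\sum_{W\text{ missed}}\int_W|y_W^{(v)}|^p\le\big\{\Gamma c_m^{-b}+C\delta+C_\delta/M\big\}\,Q. \tag{2.17}$$

**(5) The remaining terms.** Let $j(t)\le j_n$ be the smallest $j$ with $\ell_j\le\rho(t)$, and put

$$V(t)=\sum_{j\ge j(t)}a_j(t),\qquad\eta^*(t)=\max\big\{|\eta_j(t)|\ \big|\ j\le\max(J(t)+L,\,j(t))\big\}.$$

For $j\ge j(t)$ we have $I_j(t)\subset B_t$. Since $s\ge v+1/2$ and $p\ge\alpha$, equation (2.10) gives

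$$a_j(t)^p\le S(t)^p\,\mu(I_j(t))/\mu(B_t)\le S(t)^p. \tag{2.18}$$

Consider the terms of (2.4) for $t\in W$. Those with $j\le j_W$ are covered by (2.16), and those with $j\ge j(t)$ by (2.8). At most $C_M$ levels lie in between. By (2.7) with $j'=j(t)$, (2.8) and (2.18), each of them has error at most $CS(t)+\eta^*(t)$. Therefore, on $W$,

$$|\hat g-g^{(v)}|\le1_{\{W\text{ missed}\}}|y_W^{(v)}|+1_{\{W\text{ inner}\}}\frac{C(\tau_W+\zeta_W)}{|W|^{v+1/2}}+\frac{C_M}L(S+V)+\eta^*. \tag{2.19}$$

We bound the expected integral of the $p$th power of each of the last three terms.

For large $\lambda$, (2.9) gives $E\zeta_W^p\le\tau_W^p$. An inner block contains an atom of length at most $|W|/M$, so $\tau_W^p|W|^{-\kappa}\le CM^{-\kappa}\omega(W)$ by (2.12). Thus the second term contributes at most $CM^{-\kappa}Q$.

On an atom $Z$ the quantities $S(t)$ and $\mu(B_t)$ vary by bounded factors, by (2.10). All $B_t$ with $t\in Z$ lie in $B_z\cup B_{z'}$, where $z,z'$ are the end points of $Z$. By Fubini's theorem,

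$$\int_Z\mu(I_{j(t)+i}(t))\,dt\le C2^{-i}|Z|\,\mu(B_z\cup B_{z'})\qquad(i\ge0).$$

Hence (2.18) gives $\int_Za_{j(t)+i}(t)^p\,dt\le C2^{-i}\omega(Z)$, and Minkowski's inequality yields $\int_\Delta V^p\le C\omega(\Delta)$. So the third term contributes at most $C_ML^{-p}Q$.

For the last term we use Taylor's formula and (2.10) once more. There is an $i_0\ge1$, depending on $\delta$, such that every cell $I=I_j(t)$ with $j(t)+i_0\le j\le j_n$ satisfies

$$\min_{P\in\mathcal P}\,[g-P]_I\le C\ell_j^s\mu(B_t)^{1/\alpha}\le C2^{-i_0s}\tau(\ell_j)\le\delta\tau(\ell_j)/\sqrt x.$$

Unless it shares an end point with $\Delta$, such a cell can be marked only if $\zeta(I)>(1+2\delta)\tau(\ell_j)/\sqrt x$. By (2.9), for large $\lambda$ this has probability at most

$$P\big\{\chi^2_{3\cdot2^d}>2(1+3\delta)\Lambda(\ell_j)\big\}\le e^{-(1+2\delta)\Lambda(\ell_j)}.$$

We distinguish the event $J(t)<j(t)+i_0$ and the events $J(t)=j$ for $j\ge j(t)+i_0$. Hölder's inequality on the latter gives

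$$E\int_\Delta(\eta^*)^p\le C_{\delta,L}\,n^{-p/2}\Big\{\int_\Delta\rho^{-\kappa-1}dt+\sum_{j\le j_n}\ell_j^{-\kappa-1}e^{-(1+\delta)\Lambda(\ell_j)}+\sum_{j\le j_n}\ell_j^{-\kappa}\Big\},$$

where the last sum accounts for the cells at the end points of $\Delta$.

Each term in braces is at most $C_\delta n^{q/2}$. For the first this is (2.11), and for the third it follows from the definition of $j_n$. The second is at most $n^{q/2}\sum_j\min(X_j,X_j^{-\delta})$ with the geometric sequence $X_j=n^{-q/2}\ell_j^{-\kappa-1}$. So the last term of (2.19) contributes at most $C_{\delta,L}n^{-b}$.

We combine these bounds with (2.17) by Minkowski's inequality. With the constants chosen in the stated order,

$$E\int_\Delta|\hat g-g^{(v)}|^p\le(1+\gamma)\Gamma c_m^{-b}Q+C_\gamma n^{-b}.$$

Finally, $Q=(2/n)^b\int_\Delta(\lambda+\log^+X)^b(1+|g^{(k)}|^\alpha)\,dt$, and $\int_\Delta(\lambda+\log^+X)^b\,dt\le C_\lambda$ by (2.11). Summation over the $m$ intervals $\Delta$ completes the proof. □

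## 3 Randomized designs minimizing the maximum risk

A *randomized design* $\xi$ is any probability distribution of $(t_1,\dots,t_n)$ on $[0,1]^n$. The points are drawn before the experiment, independently of the errors, and may be repeated. The design is *deterministic* if $\xi$ is a point mass. Our criterion is

$$R_n(\xi)=\inf_{\hat g}\ \sup_{(g,\sigma)\in\mathcal F(r)}E\|\hat g-g^{(v)}\|_p^p, \tag{3.1}$$

where the infimum is over all estimators and the expectation includes the draw of the design. Let $R_n^{\rm det}$ and $R_n^{\rm ran}$ be the infima of (3.1) over deterministic and randomized designs, respectively.

We consider three cases:

$$\text{(I)}\ \ r=r_*,\qquad\text{(II)}\ \ r>r_*,\ r\downarrow r_*,\qquad\text{(III)}\ \ 1\le r<r_*.$$

In (I) and (III), Lim denotes the limit as $n\to\infty$. In (II), $\operatorname{Lim}a_n(r)=a$ means that both $\liminf_n a_n(r)$ and $\limsup_n a_n(r)$ tend to $a$ as $r\downarrow r_*$. With $\beta=r/(r-r_*)$ put

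$$\varphi_n=\Gamma\Big(\frac{\log n}{sn}\Big)^b\ \text{ in (I) and (III)},\qquad\varphi_n=\Gamma\Big(\frac{2b\beta}{en}\Big)^b\ \text{ in (II)}.$$

**Theorem 3.1** *Consider the Gaussian model (1.1) with $k\ge2$, $0\le v<k$, $2\le p<\infty$ and $r_*\ge1$, and let $b$ be given by (2.1).*

*(a) In all three cases, and for every $m\ge1$,*

$$\operatorname{Lim}\frac{R_n^{\rm det}}{\varphi_n}=1,\qquad\operatorname{Lim}\frac{R_n(\xi_m)}{\varphi_n}=c_m^{-b}.$$

*In particular, there is an $r_0>r_*$ such that $\limsup_nR_n(\xi_2)/R_n^{\rm det}<1$ for all $1\le r<r_0$.*

*(b) In cases (I) and (II),*

$$\operatorname{Lim}\frac{R_n^{\rm ran}}{R_n^{\rm det}}=\Big(\frac b{1+b}\Big)^b .$$

*(c) In case (III), all limit points of $R_n^{\rm ran}/R_n^{\rm det}$ lie between $\frac1{1+b}\big(\frac b{1+b}\big)^b$ and $\big(\frac b{1+b}\big)^b$.*

The lower bounds rest on the following version of the usual single spike argument, in which the design may favour some positions of the spike.

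**Lemma 3.2** *Let $0<\delta<1$ and $N\ge N_0(\delta,p)$. Fix the design points and let $\sigma\equiv1$. Let $\psi_1,\dots,\psi_N$ be translates of a function $\psi\in C^k(\mathbb R)$, supported in non-overlapping intervals $U_1,\dots,U_N\subset[0,1]$ with union $U$. Suppose that a proportion $\theta$ of the indices $j$ satisfy*

$$\sum_i\psi_j(t_i)^2\le2(1-\delta)\log N. \tag{3.2}$$

*Let $g=\psi_\iota$ on $U$, where $\iota$ is uniform on $\{1,\dots,N\}$ and independent of the values of $g$ outside $U$. Then every estimator satisfies*

$$E\int_U|\hat g-g^{(v)}|^p\ge(1-\delta)^p(\theta-\delta)\,\|\psi^{(v)}\|_p^p.$$

**Proof:** We may assume $\theta>\delta$. Call $j$ good if (3.2) holds. Let $\mathcal L_j$ be the likelihood ratio of $\psi_j$ against $0$ for the observations in $U_j$. These variables are independent given $\iota$, and the posterior probabilities are $\pi_j=\mathcal L_j/\sum_i\mathcal L_i$.

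Condition on $\iota=j$ with $j$ good. Then $\log\mathcal L_j$ has mean at most $(1-\delta)\log N$ and variance at most $2\log N$. Hence $\mathcal L_j\le N^{1-\delta/2}$ with probability tending to one, uniformly.

By a change of measure, it follows that for good $i\ne j$ the variable $\mathcal L_i1\{\mathcal L_i\le N^{1-\delta/2}\}$ has mean at least $1/2$. Its variance is at most $N^{1-\delta/2}$. Chebyshev's inequality now shows that $\sum_i\mathcal L_i\ge\delta N/4$ with probability tending to one. Thus, for large $N$,

$$P(\pi_\iota\le\delta^p/2)\ge\theta-\delta.$$

The posterior expected loss on $U_j$ is

$$\pi_j\|\hat g-\psi_j^{(v)}\|_{L^p(U_j)}^p+(1-\pi_j)\|\hat g\|_{L^p(U_j)}^p.$$

If $\pi_j\le\delta^p/2$, this is at least $(1-\delta)^p\pi_j\|\psi^{(v)}\|_p^p$. To see this, use the first summand when $\|\hat g\|_{L^p(U_j)}\le\delta\|\psi^{(v)}\|_p$ and the second otherwise. The assertion follows from $E\sum_j\pi_j1\{\pi_j\le\delta^p/2\}=P(\pi_\iota\le\delta^p/2)$. □

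**Proof of Theorem 3.1:** We first bound $R_n(\xi_m)$ from above and then prove the lower bounds. The word "eventually" means for all large $n$. In case (II) it means for all $r$ close to $r_*$ and all $n\ge n_0(r)$.

**(1) Upper bounds.** In cases (I) and (III), the integral in Proposition 2.1 is at most $\{\lambda+(\log n)/(2s)\}^b$.

In case (II) we have $\mathcal F(r)\subset\mathcal F(r_*)$, and the constants of the proposition do not depend on $r$. We use Hölder's inequality and the bound $(\log^+X)^y\le(y/e)^yX$ with $y=b\beta\ge1$. The integral is then at most

$$\|\lambda+\log^+X\|_{b\beta}^b\le\Big\{\lambda+\frac{b\beta}e\,C_\gamma^{1/(b\beta)}\Big\}^b,$$

and $\beta\to\infty$ as $r\downarrow r_*$.

In all cases, therefore, $R_n(\xi_m)\le(1+2\gamma)c_m^{-b}\varphi_n$ eventually, for every $\gamma>0$. The choices $m=1$ and $m\to\infty$ give the required upper bounds for $R_n^{\rm det}$ and $R_n^{\rm ran}$.

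**(2) Lower bounds.** Take $\sigma\equiv1$ and a small $\delta>0$. Fix a nonzero $u\in C^k(\mathbb R)$, supported in $[0,1]$, for which the left-hand side of (2.2) is at least $1-\delta$ times the right-hand side.

For $h>0$ and an integer $K\ge1$, let $\psi$ be the positive multiple of $u(\cdot/h)$ with $K\|\psi^{(k)}\|_r^r=1$. Any sum $g$ of $K$ non-overlapping translates of $\psi$ in $[0,1]$ satisfies $(g,1)\in\mathcal F(r)$. With $c_u=\|u\|_2^2/\|u^{(k)}\|_r^2$ we have

$$\|\psi\|_2^2=c_uh^{2k+1-2/r}K^{-2/r},\qquad K\|\psi^{(v)}\|_p^p\ge(1-\delta)\,\Gamma\,\|\psi\|_2^{2b}\cdot K\|\psi^{(k)}\|_\alpha^q. \tag{3.3}$$

Put $H=(\log n)/(2s)$ in (I) and (III), and $H=b\beta$ in (II). For a fixed number $x>0$ we choose $h$ and $K$ as follows.

* In (I) let $K_0=\log n$, and in (II) let $K_0=e^{-H}/h$. In both cases define $h$ by $nc_uh^{2k+1-2/r}K_0^{-2/r}=2(1-2\delta)H$, and put $K=\lceil K_0x^{r/2}\rceil$. Note that $h$ does not depend on $x$.
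* In (III) let $K=1$, and define $h$ by $xnc_uh^{2s}=2(1-2\delta)H$.

In each case $h\to0$ and $nh\to\infty$ as $n\to\infty$, and

$$\operatorname{Lim}\frac{xn\|\psi\|_2^2}{2H}=1-2\delta,\qquad\operatorname{Lim}\frac{\log(1/(Kh))}H=1. \tag{3.4}$$

The factor $K\|\psi^{(k)}\|_\alpha^q$ in (3.3) equals $1$ in (I) and (III). In (II) it equals $(Kh)^{1/\beta}(\|u^{(k)}\|_{r_*}/\|u^{(k)}\|_r)^{r_*}$, whose Lim is $e^{-b}$. Hence, eventually,

$$K\|\psi^{(v)}\|_p^p\ge(1-C\delta)\,x^{-b}\varphi_n. \tag{3.5}$$

For given design points define

$$D(y)=\frac{\sum_i\psi(t_i-y)^2}{n\|\psi\|_2^2}.$$

This function has integral one over $\mathbb R$, and it does not depend on $K$. Let $\nu=\lfloor1/h\rfloor-1$, and for $z\in[0,h)$ consider the positions $y_j=z+(j-1)h$, $j=1,\dots,\nu$.

*Deterministic designs.* Averaging over $z$ shows that for some $z$ the mean of the $D(y_j)$ is at most $1/(\nu h)$, which is eventually below $1+\delta$. Take $x=1+2\delta$. Then at least $\delta\nu/3$ positions satisfy $D(y_j)\le x$.

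From these positions form $K$ disjoint groups of size $N=\lfloor\delta\nu/(3K)\rfloor$. In each group, independently, place one translate $\psi(\cdot-y_j)$ at a uniformly chosen position. By (3.4), eventually $N\ge N_0$ and (3.2) holds at all these positions. Summing Lemma 3.2 over the groups and using (3.5) gives $R_n^{\rm det}\ge(1-C\delta)\varphi_n$. This proves the first limit in (a).

*Arbitrary designs.* Draw $z$ uniformly from $[0,h)$, independently of the design, and reveal it to the statistician. Form $K$ groups of $N=\lfloor\nu/K\rfloor$ consecutive positions. This omits a proportion of at most $1/N$ of the positions. Place one translate in each group as before. The resulting prior does not depend on the design.

Let $\mathcal D=D(y)$, where $y$ is uniform on $[0,\nu h]$ and independent of the design. Eventually

$$E\mathcal D\le1+\delta. \tag{3.6}$$

By (3.4), the inequality $D(y_j)\le x$ eventually implies (3.2). We apply Lemma 3.2 to each group, conditionally on $z$ and the design points, and take expectations. Together with (3.5) this shows that eventually, for all designs $\xi$ simultaneously,

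$$R_n(\xi)\ge(1-C\delta)\,\varphi_n\,x^{-b}\big\{P(\mathcal D\le x)-2\delta\big\}. \tag{3.7}$$

The points of $\xi_m$ are at least $1/\{(n-1)c_m\}$ apart. Since $nh\to\infty$, we eventually have $\mathcal D\le(1+\delta)c_m$ for this design. So (3.7) with $x=(1+\delta)c_m$ completes the proof of (a).

For (c) take $x=c_\infty$. By (3.6) and Markov's inequality, $P(\mathcal D\le c_\infty)\ge1/(1+b)-\delta$, and (3.7) gives the lower bound.

In cases (I) and (II) the distribution of $\mathcal D$ is the same for all $x$. We may therefore use (3.7) at all the points $x=ic_\infty/l$, $i=1,\dots,l$, where $l$ is fixed. With $R=R_n(\xi)/\{(1-C\delta)\varphi_n\}$ it reads $P(\mathcal D>x)\ge1-2\delta-Rx^b$. Hence

$$1+\delta\ge E\mathcal D\ge\frac{c_\infty}l\sum_{i=1}^lP\Big(\mathcal D>\frac{ic_\infty}l\Big)\ge c_\infty(1-2\delta)-R\,c_\infty^{1+b}\,\frac1l\sum_{i=1}^l\Big(\frac il\Big)^b.$$

As $\delta\to0$ and $l\to\infty$, the resulting lower bound for $R$ tends to

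$$\frac{(c_\infty-1)(1+b)}{c_\infty^{1+b}}=c_\infty^{-b}=\Big(\frac b{1+b}\Big)^b .$$

This proves (b). □

**Example 3.3.** Since $\varphi_{\lceil cn\rceil}/\varphi_n\to c^{-b}$, the best deterministic design asymptotically needs $c_m$ times as many observations as $\xi_m$. In case (I) it needs $c_\infty=1+1/b$ times as many as the best randomized design. For squared error and $v=k-1$ this factor equals $k+3/2$. Table 3.1 lists some values. Its last two rows concern the ball $\int(g^{(k)})^2\le1$ used by Biedermann and Dette (2001), with a stronger loss.

| $k$ | $v$ | $p$ | $r=r_*$ | $c_2$ | risk ratio of $\xi_2$ | $c_\infty$ | best risk ratio |
|---|---|---|---|---|---|---|---|
| 2 | 1 | 2 | 6/5 | 1.70 | 0.809 | 3.50 | 0.606 |
| 3 | 2 | 2 | 10/7 | 1.84 | 0.840 | 4.50 | 0.651 |
| 4 | 2 | 2 | 10/9 | 1.65 | 0.800 | 3.25 | 0.592 |
| 4 | 3 | 2 | 14/9 | 1.92 | 0.866 | 5.50 | 0.685 |
| 2 | 1 | 10/3 | 2 | 1.48 | 0.771 | 2.50 | 0.543 |
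| 2 | 0 | 10 | 2 | 1.09 | 0.718 | 1.25 | 0.410 |

Table 3.1. *Sample size factors and limiting minimax risks, relative to the uniform design, at the critical index.*

In the first row, $\xi_2$ places 85% of the observations in one half of the interval and 15% in the other. For $g(t)=t^2/2$ and $\sigma\equiv1$, the criterion (1.3) assigns to $\xi_m$ the value $c_m^{-b}\sum_{l\le m}1/l$. It thus rates $\xi_2$ as 21% worse than the uniform design, whereas the minimax risk of $\xi_2$ is asymptotically 19% smaller. As $m\to\infty$ the value of (1.3) diverges, while the designs approach the optimum for (3.1). There is no contradiction, because (1.3) describes a fixed function $g$ and the least favourable functions for (3.1) change with $n$.

The gain refers to the risk averaged over the randomization, and we make no claim about small samples. We have not determined the largest possible $r_0$, nor the exact constant for randomized designs in case (III). In cases (I) and (II), Theorem 3.1 shows that the designs $\xi_m$ with large $m$ come arbitrarily close to the best that any non-sequential design can achieve.
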